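# How Much of the Data Does a Stochastic Trust-Region Method Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Wang recently proposed a stochastic trust-region method for over-parameterized models. It tests each step on the sample that produced it and shares one radius among all samples. We ask how many training samples its limit point interpolates. For least squares with $n$ Gaussian samples and $d=n^{\gamma+o(1)}\gg n$ parameters, we prove that the interpolated fraction tends to
$$\frac{\nu_2^{2/\gamma}-1}{\nu_2^{2/\gamma}-\nu_1^{-2/\gamma}},$$
where $\nu_1$ and $\nu_2$ are the contraction and expansion factors of the radius. This fraction is less than one, and it decreases as the model becomes more over-parameterized. From a Gaussian initial error, a constant fraction of the expected training loss remains forever. For arbitrary data, we show that the method almost surely converges to a nonstationary point whenever the normalized Gram matrix has smallest eigenvalue at least $C/n$ and every sample has curvature at least $2$. The statements on interpolation hold for almost every initial point. All of these problems are smooth, convex, and satisfy the strong growth condition.

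## 1. Introduction

Training a model on $n$ observations usually means solving
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
An over-parameterized model can minimize all the losses $f_i$ at once. The sampled gradient $g_k$ then often obeys the strong growth condition (SGC)
$$\mathbb E\big[\|g_k\|^2\big]\le\rho\|\nabla f(x_k)\|^2,$$
under which stochastic gradient descent (SGD) converges with a suitable constant step size [1, 2].

To avoid tuning that step size, Yang and Wang [3] use a trust region. Their method draws one loss, takes a truncated gradient step, and compares the actual and predicted reductions of that same loss. The radius is multiplied by $\nu_2>1$ after a good step and divided by $\nu_1>1$ after a poor one.

A radius that suits one sample need not suit another. A nearly fitted sample rejects a long step and shrinks the radius, whereas a poorly fitted sample accepts it and enlarges the radius. The fitted samples may therefore stop the iteration before the others are fitted. This suggests a question: **how many samples does the method fit in the limit?**

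We study the question for least squares. Our contributions are as follows.

- For Gaussian data with $d/n\to\infty$ and $\log d/\log n\to\gamma\in[1,\infty)$, we prove that the fitted fraction tends to $\pi(2/\gamma)$, where
$$\pi(\alpha):=\frac{\nu_2^\alpha-1}{\nu_2^\alpha-\nu_1^{-\alpha}}\tag{1}$$
(Theorem 4.14). From a Gaussian initial error, the expected final loss is at least a constant multiple of the expected initial loss (Corollary 4.15).

- For arbitrary linearly independent data, we bound the number of unfitted samples from below in terms of the extreme eigenvalues of the Gram matrix (Theorem 4.8). No incoherence or diagonal dominance is needed. A bounded condition number forces a constant fraction of unfitted samples.

- We deduce that the SGC does not ensure convergence of this method to stationarity. In particular, the guarantee in [3, Theorem 4.7] fails for the algorithm as printed (Section 5).

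## 2. Literature review

Convergence of SGD under the SGC was established in [1, 2]. Vaswani et al. [4] showed that, under interpolation, a line search on the sampled loss can replace step-size tuning. For consistent linear systems, the randomized Kaczmarz method converges linearly [5]. These methods scale the step with the sampled residual. The method of [3] instead carries a step *length* from one sample to the next. Quantile methods for corrupted systems [6] disregard large residuals by design, whereas here they are disregarded on clean data.

Trust-region methods with random models converge when the models are accurate with sufficiently high probability [7, 8, 9]. We borrow two devices from this literature: comparison of the logarithm of the radius with a random walk [7, 8], and addition of the squared radius to a potential function [9]. Jin, Scheinberg and Xie [10] obtain high-probability lower bounds on the radius from a one-sided random walk. These analyses assume a bound on the success probability. In our setting that probability depends on which samples the run has fitted.

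The closest negative result is due to Huang and Zhang [11]. They show that probabilistic direct search fails with positive probability on convex functions if its polling sets contain no descent direction sufficiently often. In our notation, their first-moment threshold is $\pi(1)$ and their sharp threshold is $\pi(0+)$. Like them, we control the movement of the iterates by the sum of the step lengths. Premature convergence is also known for evolution strategies [12, 13]. In the present setting no failure frequency is assumed, failure has probability one, and the dimension selects a point on the whole curve (1).

Power laws caused by multiplicative noise in stochastic optimization were studied in [14, 15]. A power law for the radius underlies our formula. We know of no earlier result determining the fraction of the data interpolated by a stochastic trust-region method.

## 3. Problem Statement and Algorithm

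### 3.1. Over-parameterized Least Squares

Let $f_i(x)=\frac12(a_i^\top x-b_i)^2$, where $a_1,\dots,a_n\in\mathbb R^d$ are linearly independent. The stationary points of $f$ are exactly the points that fit all $n$ equations. The SGC holds for some $\rho$, since both of its sides are positive definite quadratic forms in the residual vector.

We translate coordinates so that one solution $x^*$ is the origin, and write
$$L_i=\|a_i\|^2,\qquad u_i=a_i/\|a_i\|,\qquad z_i(x)=\langle u_i,x\rangle,\qquad G=(\langle u_i,u_j\rangle)_{i,j}.$$
Thus $f_i=L_iz_i^2/2$. The extreme eigenvalues of $G$ are $\lambda_{\min}$ and $\lambda_{\max}$.

For $S\subseteq[n]$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{u_i:i\in S\}$, and let $R_S(x)=\|P_Sx\|$. Fix $\kappa\in(0,1]$ such that $\max_{i\in S}|z_i(x)|\ge\kappa R_S(x)$ for all $x$ and all nonempty $S$.

### 3.2. The Stochastic Trust-Region Method

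The following is Algorithm 1 of [3], with model $m_k(p)=g_k^\top p+\frac12\|p\|^2$.

> **Algorithm 1.** Choose $0<\Delta_0<\bar\Delta$, $0<c_0<c_1\le c_2<1$ and $\nu_1,\nu_2>1$. For $k=0,1,2,\dots$:
>
> 1. Draw $i$ uniformly from $[n]$, independently of the past, and set $g_k=\nabla f_i(x_k)$.
> 2. Set $p_k=-\min\{1,\Delta_k/\|g_k\|\}\,g_k$ and $r_k=\dfrac{f_i(x_k)-f_i(x_k+p_k)}{m_k(0)-m_k(p_k)}$.
> 3. Set $x_{k+1}=x_k+p_k$ if $r_k>c_0$, and $x_{k+1}=x_k$ otherwise.
> 4. Set $\Delta_{k+1}=\Delta_k/\nu_1$ if $r_k<c_1$, $\Delta_{k+1}=\min\{\nu_2\Delta_k,\bar\Delta\}$ if $r_k>c_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

We take $c_0<c_1$, as in the experiments of [3]. If $g_k=0$, we reject the step and contract the radius. This case will have probability zero.

A *state* is a pair $(x,\Delta)$, and a superscript $+$ denotes a value after one iteration. We write $z(k)=z(x_k)$ and let $\mathcal F_k$ be the history before the draw at iteration $k$. The *algorithm constants* are $c_0,c_1,c_2,\nu_1,\nu_2$. The positive constants $c$ and $C$ may change from line to line.

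Put $\chi_\alpha(p)=p\nu_1^{-\alpha}+(1-p)\nu_2^\alpha$. Then $\chi_\alpha(p)<1$ exactly when $p>\pi(\alpha)$. Since $\chi_\alpha(p)$ is strictly convex in $\alpha$ and $\chi_0=1$, the continuous function $\pi$ is strictly increasing. Its limit at zero is
$$\theta:=\frac{\log\nu_2}{\log(\nu_1\nu_2)}.$$

## 4. Global Convergence Analysis

We first develop, for general data, a criterion that excludes a given set from being the set of fitted samples. We then determine the fitted fraction for Gaussian data.

### 4.1. Convergence Analysis for General Data

**Assumption 1.** The vectors $a_i$ are linearly independent, and $L_i\ge2$ for all $i$.

The curvature bound says that an untruncated unit gradient step does not reduce the sampled loss. The trust region is therefore needed.

**Assumption 2.** The radius $\Delta_0$ is deterministic, and $z(0)$ has a density on $\mathbb R^n$.

This covers a random initial point with a density. It also covers a fixed initial point with labels that have a density. Almost sure conclusions under Assumption 2 hold for Lebesgue-almost every fixed $x_0$.

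Call an index $i$ *acceptable* at a state if its step would be accepted. Set $s_i=\operatorname{sign}(z_i)$ for acceptable $i$, and $s_i=0$ otherwise. Define
$$\tau=1-c_2,\qquad t_i=\frac{2(1-c_0)}{1-c_0/L_i},\qquad \beta=\frac{c_0}{4\nu_2^2},\qquad \eta=\frac{\beta\tau(1-\nu_1^{-2})}{2}.$$
Assumption 1 is in force throughout. It gives $\tau<t_i<2-c_0$.

**Lemma 4.1.** *Suppose that $i$ is drawn at $(x,\Delta)$.*

1. *The index $i$ is acceptable if and only if $\Delta<t_i|z_i|$. In all cases $x^+=x-\Delta s_iu_i$.*
2. *A rejection gives $\Delta^+=\Delta/\nu_1$. If $\Delta\le\tau|z_i|$, then $\Delta^+=\min\{\nu_2\Delta,\bar\Delta\}$.*
3. *An accepted step reduces $|z_i|$ by at least $c_0\Delta/2$.*

**Proof.** For $z_i\ne0$, the trial step has length $t|z_i|$, where $t=\min\{\Delta/|z_i|,L_i\}$. Its ratio is
$$r=\frac{1-t/2}{1-t/(2L_i)}.$$
Thus $r>c_0$ exactly when $t<t_i$. Since $t_i<L_i$, part 1 follows. A rejection has $r\le c_0<c_1$, while $t\le\tau$ gives $r\ge1-\tau/2>c_2$. This proves part 2. Finally, $\Delta<(2-c_0)|z_i|$ implies $\big||z_i|-\Delta\big|\le|z_i|-c_0\Delta/2$. ∎

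In particular, if at least $pn$ indices are not acceptable, then
$$\mathbb E(\Delta^+)^\alpha\le\chi_\alpha(p)\Delta^\alpha.\tag{2}$$

Let $\Delta_i^+$ be the next radius when $i$ is drawn. If $i\in S$, that draw changes $R_S^2+\beta\Delta^2$ by
$$D_i:=-2\Delta s_iz_i+s_i^2\Delta^2+\beta\big((\Delta_i^+)^2-\Delta^2\big).$$
It does not increase $R_S$.

**Lemma 4.2.** *We have $D_i\le-\eta\Delta(|z_i|+\Delta)$ and $D_i\le-2\Delta|z_i|+2\Delta^2/\tau$.*

**Proof.** For acceptable $i$ we have $D_i\le-2\Delta|z_i|+(1+c_0/4)\Delta^2$, which gives the second bound. Using $\Delta<(2-c_0)|z_i|$, we also get
$$D_i\le-\tfrac{c_0}2\Delta|z_i|\le-\tfrac{c_0}6\Delta(|z_i|+\Delta),$$
and $\eta\le c_0/6$. For the other indices, $D_i=-\beta(1-\nu_1^{-2})\Delta^2$ and $|z_i|\le\Delta/\tau$. Both bounds follow. ∎

The next definition describes sets of samples that can stop the algorithm once they are nearly fitted.

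**Definition.** A nonempty set $S\subseteq[n]$ is a *trap* if there is a constant $C$ with the following property. From every state satisfying $|z_j|\ge C(R_S+\Delta)$ for all $j\notin S$,
$$\mathbb P\Big(\sum_{k\ge0}\Delta_k\le C(R_S+\Delta)\Big)\ge\frac12.$$
The constant may depend on the data and may be enlarged freely.

**Lemma 4.3.** *Let $c_*=(\eta\tau/6)^2$ and $B=[n]\setminus S$. If*
$$|B|\min\{|B|,\lambda_{\max}\}\le c_*n\lambda_{\min},$$
*then $S$ is a trap. Moreover, $\mathbb E\sum_k\Delta_k<\infty$ from every state.*

**Proof.** Fix signs $\sigma_j$ for $j\in B$. Let $w$ minimize $\|\sum_iw_iu_i\|$ subject to $w_j=\sigma_j$ on $B$ and $|w_i|\le1$ on $S$. Put $v=\sum_iw_iu_i$. Comparison with $w_S=0$ gives $\|v\|^2\le|B|\min\{|B|,\lambda_{\max}\}$. Hence
$$\|w\|_1\le\sqrt{n/\lambda_{\min}}\,\|v\|\le\eta\tau n/6.$$

Consider the polyhedral cone
$$K=\{x:\ (1-w_i)z_i(x)\le0,\ \ (1+w_i)z_i(x)\ge0\ \text{ for all }i\in S\}.$$
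Equivalently, $|z_i|=w_iz_i$ for all $i\in S$. For $i\in S$, optimality of $w$ gives $\langle u_i,v\rangle=0$ if $|w_i|<1$, and $w_i\langle u_i,v\rangle\le0$ otherwise. Thus $-v\in K$.

Take a state with $s_j=\sigma_j$ on $B$. Let $\bar x$ be the projection of $x$ onto $K$, and put $\bar z=z(\bar x)$. Then $\langle x-\bar x,v\rangle\ge0$, and $(s_i-w_i)\bar z_i\le0$ for every $i$. Consequently,
$$\sum_is_i\langle x-\bar x,u_i\rangle\ge\sum_i(s_i-w_i)(z_i-\bar z_i)\ge\sum_i(s_i-w_i)z_i.$$
Set $V=\operatorname{dist}(x,K)^2+\beta\Delta^2$. Since $\operatorname{dist}(x^+,K)\le\|x^+-\bar x\|$,
$$n\,\mathbb E[V^+-V]\le\sum_i(D_i+2\Delta w_iz_i).$$
Averaging the two bounds of Lemma 4.2 with weights $1-|w_i|$ and $|w_i|$ yields
$$D_i+2\Delta w_iz_i\le-\eta\Delta(|z_i|-w_iz_i)-(\eta-3|w_i|/\tau)\Delta^2.$$

By Hoffman's bound [16], the distance to a nonempty polyhedron is at most a constant times the total violation of its inequalities. Here that violation is $\sum_{i\in S}(|z_i|-w_iz_i)$. Together with the bound on $\|w\|_1$, this gives $\mathbb E[V^+-V]\le-2c\Delta\sqrt V$. By concavity,
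$$\mathbb E\sqrt{V^+}\le\sqrt V-c\Delta.\tag{3}$$
For $B=\emptyset$, this holds at every state and proves the last assertion.

In general, put $D=R_S(x_0)+\Delta_0\ge\sqrt{V_0}$ and $\sigma_j=\operatorname{sign}z_j(0)$. Let $\zeta$ be the first $k$ with $\Delta_0+\dots+\Delta_k>C_1D$. If $|z_j(0)|\ge(1+1/\tau)C_1D$ on $B$, then (3) holds for all $k<\zeta$. Therefore
$$\mathbb E\sum_{k\le\zeta}\Delta_k\le\Delta_0+\nu_2\,\mathbb E\sum_{k<\zeta}\Delta_k\le(1+\nu_2/c)D.$$
For large $C_1$, Markov's inequality gives $\mathbb P(\zeta<\infty)\le1/2$ for each of the finitely many sign patterns. ∎

It follows that $\Delta_k\to0$ and that $x_k$ converges to a point $x_\infty$, almost surely. Define
$$S_\infty=\{i:f_i(x_\infty)=0\},\qquad N=|S_\infty|.$$
A first lower bound on $N$ comes from the random-walk argument of [7, 8].

**Lemma 4.4.** *Almost surely, $N>\theta n$.*

**Proof.** Fix $S$ with $|S|\le\theta n$. On $\{S_\infty=S\}$, every late draw outside $S$ multiplies the radius by $\nu_2$. Every draw in $S$ multiplies it by at least $1/\nu_1$. The increments of $\log\Delta_k$ thus eventually dominate those of a random walk with nonnegative mean. Such a walk almost surely does not tend to $-\infty$, whereas $\Delta_k\to0$. ∎

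To bound $N$ from above, we first discard two degenerate behaviors.

**Lemma 4.5.** *Under Assumption 2, the following hold almost surely.*

1. *$z_i(k)\ne0$ for all $i$ and $k$.*
2. *There is no $j\in S_\infty$ such that, for all large $k$, the sign of $z_j(k)$ is constant and $\Delta_k\le\tau|z_j(k)|$.*

**Proof.** The radii lie in a fixed countable set. By Lemma 4.1, so do the vectors $z(k)-z(0)$. This proves part 1.

For part 2, fix the sequence of draws and the index $j$. Divide the offending vectors $z(0)$ into countably many Borel classes according to a time $k_0$ from which the behavior holds, the sign of $z_j(k_0)$, and the values of $z(k_0)-z(0)$ and $\Delta_{k_0}$.

Take two members of one class that differ only in coordinate $j$. By induction, their runs have the same steps and radii from time $k_0$ on. Indeed, a draw $i\ne j$ sees the same $z_i$ and $\Delta$ in both runs, while a draw of $j$ makes the same step and expansion in both. Their difference is therefore constant. Since $z_j(k)\to0$ in both runs, the two members coincide.

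Each class thus meets every line parallel to the $j$th axis at most once, and so is a null set. Fubini's theorem completes the proof. ∎

The next lemma shows that the radius cannot stay negligible relative to the residuals that tend to zero.

**Lemma 4.6.** *Suppose that Assumption 2 holds and that $S$ is a trap. Put $R_k=R_S(x_k)$ and $\vartheta_k=\Delta_k/R_k$. Almost surely on $\{S_\infty=S\}$, the sequence $\vartheta_k$ has a limit point in $(0,\infty)$.*

**Proof.** On this event, $e_k=P_Sx_k$ is never zero and tends to zero, so it changes infinitely often. Each nonzero change has norm at least $c\Delta_k$, and then $R_k+R_{k+1}\ge c\Delta_k$. Hence $\liminf\vartheta_k<\infty$. Also, $\vartheta_k\le1/2$ implies $\vartheta_{k+1}\le2\nu_2\vartheta_k$. It therefore suffices to show that
$$E=\{S_\infty=S,\ \vartheta_k\to0\}$$
has probability zero. Write
$$e_{k+1}=e_k-\Delta_k(q_k+\xi_k),\qquad q_k=\frac1n\sum_is_i(k)P_Su_i,\qquad T_k=\sum_{l\ge k}\Delta_l.$$
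The $\xi_k$ are martingale differences of norm at most $2$. On $E$ we have $R_k\le T_k$.

*Step 1: the noise is negligible.* We claim that, almost surely on $E$,
$$\sum_{l\ge k}\Delta_l\xi_l=o(T_k).\tag{4}$$
Let $\vartheta_*=\tau\kappa(\nu_2-1)/(4\nu_2)$. Fix $k_0$, and let $\zeta$ be the first $k\ge k_0$ with $\vartheta_k\ge\vartheta_*$ or $R_k>\bar\Delta$. On $E$, we have $\zeta=\infty$ for some $k_0$.

For $k_0\le k<\zeta$, choose $i\in S$ with $|z_i(k)|\ge\kappa R_k$. Let $j$ be the least integer with $\nu_2^j\vartheta_k\ge2\vartheta_*$. With probability $n^{-j}$, the next $j$ draws all equal $i$. The radii of these steps sum to at most $\tau\kappa R_k/2$. Hence $|z_i|$ stays above $\kappa R_k/2$, every one of the steps expands the radius, and $\zeta\le k+j$.

Fix an integer $Q$ with $\nu_2^Q\ge2n$. We have shown that
$$\mathbb E[2^{-(\zeta-k)}\mid\mathcal F_k]\ge(2n)^{-j}\ge c\vartheta_k^Q.$$
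Since $\sum_{k_0\le k<\zeta}2^{-(\zeta-k)}\le1$, with $2^{-\infty}=0$, it follows that
$$\mathbb E\sum_{k_0\le k<\zeta}\vartheta_k^Q<\infty.\tag{5}$$

We now use a standard moment argument from stochastic approximation [17]. Divide time into blocks $[k_l,k_{l+1})$, ending each block as soon as its radii sum to at least $R_{k_l}/4$. Within a block, $|R_k-R_{k_l}|\le R_{k_l}/4$. The $\mathcal F_k$-measurable weights $w_k=\mathbf 1_{\{k<\zeta\}}\Delta_k/R_{k_l}$ satisfy $w_k\le2\vartheta_k$ and sum to at most $1$ over the block. Burkholder's inequality gives
$$\mathbb E\sup_{k_l\le j<k_{l+1}}\Big\|\sum_{k=k_l}^jw_k\xi_k\Big\|^{2Q}\le C\,\mathbb E\Big(\sum_{\rm block}w_k^2\Big)^Q\le C\,\mathbb E\sum_{\rm block}w_k^Q.$$
By (5), these suprema tend to zero almost surely.

On $E\cap\{\zeta=\infty\}$, all blocks are finite because $T_k\ge R_k$. The partial sums of $\Delta_k\xi_k$ in block $l$ are $o(R_{k_l})$. The radii of block $l$ sum to at least $R_{k_l}/4$, and the block containing $k$ has $R_{k_l}\le\frac43T_k$. Summing over blocks proves (4).

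*Step 2: $e_k/T_k$ converges.* On $E$, for each $j\notin S$, the value $s_j(k)$ eventually equals a fixed sign $\sigma_j$. Then $q_k$ belongs to the polytope
$$Z=\Big\{\frac1n\sum_iw_iP_Su_i:\ w_j=\sigma_j\ (j\notin S),\ |w_i|\le1\ (i\in S)\Big\}.$$
Let $\Phi(v)=\max_{q\in Z}\langle q,v\rangle$. Lemma 4.1 gives $\langle q_k,e_k\rangle\ge\Phi(e_k)-\Delta_k/\tau$.

Put $v_k=T_k^{-1}\sum_{l\ge k}\Delta_lq_l\in Z$. By (4), $e_k/T_k-v_k\to0$. Moreover,
$$v_{k+1}=v_k+\lambda_k(v_k-q_k),\qquad\lambda_k=\Delta_k/T_{k+1}\to0.$$
We have $\sum\lambda_k=\infty$, because $1+\lambda_k=T_k/T_{k+1}$ and $T_k\to0$. With $\psi(v)=\Phi(v)-\|v\|^2$, we obtain
$$\|v_{k+1}\|^2\le\|v_k\|^2-2\lambda_k\big(\psi(v_k)-o(1)\big).\tag{6}$$

The function $\psi$ is continuous and nonnegative on $Z$. Suppose that $\psi(v)=0$ and that $v$ lies in the relative interior of a face. Then $\langle\cdot,v\rangle$ is constant on that face, so $v$ is the minimum-norm point of its affine hull. Hence $\psi$ has finitely many zeros in $Z$.

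Let $U_\varepsilon$ be the $\varepsilon$-neighborhood of these zeros. By (6), each late step from outside $U_\varepsilon$ reduces $\|v_k\|^2$ by at least $c_\varepsilon\lambda_k$. Since the steps tend to zero, $\|v_k\|^2$ makes only finitely many upcrossings of any closed interval that avoids the squared norms of the zeros. It therefore converges.

Because $\sum\lambda_k=\infty$, the sequence visits $U_\varepsilon$ infinitely often. Each late passage from $U_\varepsilon$ to the complement of $U_{2\varepsilon}$ reduces $\|v_k\|^2$ by a fixed amount, so there are only finitely many passages. Thus $v_k$, and with it $e_k/T_k$, converges to a single zero $v_*$.

*Step 3: no limit is possible.* If $v_*\ne0$, then $z_j(k)/T_k$ has a nonzero limit for some $j\in S$. Since $\Delta_k/T_k\to0$, this is excluded by Lemma 4.5.

If $v_*=0$, let $C$ be the trap constant. The events $A_k=\{T_k\le C(R_k+\Delta_k)\}$ then occur only finitely often. However, on $E$ the trap property gives $\mathbb P(A_k\mid\mathcal F_k)\ge1/2$ for all large $k$. Lévy's zero–one law, applied to each event $\bigcup_{k\ge l}A_k$, shows that almost surely on $E$ they occur infinitely often. Hence $\mathbb P(E)=0$. ∎

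We can now show that a set which can spare any one of its members is never the fitted set.

**Lemma 4.7.** *Suppose that Assumption 2 holds and $|S|\ge2$. If $S$ and all the sets $S\setminus\{j\}$, $j\in S$, are traps, then $\mathbb P(S_\infty=S)=0$.*

**Proof.** Let $C$ be a common trap constant. The vectors $o_j=(I-P_{S\setminus\{j\}})u_j$, $j\in S$, are nonzero multiples of the dual basis of $(u_j)_{j\in S}$. Hence $\max_{j\in S}|\langle o_j,x\rangle|\ge\kappa'R_S(x)$ for some $\kappa'>0$. Fix $0<\varepsilon<\kappa'/(C+1)$ and an integer $M\ge1$.

Consider a state with $R=R_S(x)$ such that
$$1/M\le\Delta/R\le M,\qquad |z_l|\ge(2+C\varepsilon)R\quad(l\notin S).\tag{7}$$
Choose $j\in S$ with $|\langle o_j,x\rangle|\ge\kappa'R$, and put $S'=S\setminus\{j\}$. Prescribe the next draws by always choosing an index of largest $|z_i|$ in $S'$, until $R_{S'}+\Delta\le\varepsilon R$.

Before that time, either $\Delta\le\tau\kappa R_{S'}$, in which case the radius does not decrease, or $\Delta>\tau\kappa\varepsilon R/2$. So the radius stays at least $\min\{1/M,\tau\kappa\varepsilon/(2\nu_1)\}R$. By Lemma 4.2, each draw reduces $R_{S'}^2+\beta\Delta^2$ by at least $\eta\Delta^2$. That quantity starts below $(1+M^2)R^2$. The prescription therefore ends within $k_M$ draws, where $k_M$ does not depend on the state.

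These draws preserve $\langle o_j,x\rangle$ and displace $x$ by at most $2R$. At the end,
$$|z_j|\ge(\kappa'-\varepsilon)R>C\varepsilon R,\qquad |z_l|\ge C\varepsilon R\quad(l\notin S).$$
Since $S'$ is a trap, with probability at least $1/2$ the remaining path has length at most $C\varepsilon R$. In that case $j\notin S_\infty$.

Thus $\mathbb P(S_\infty\ne S\mid\mathcal F_k)\ge n^{-k_M}/2$ whenever (7) holds. By Lemma 4.6, almost surely on $\{S_\infty=S\}$, condition (7) holds infinitely often for some $M$. Lévy's zero–one law says that the same conditional probability tends to zero on this event. The event is therefore null. ∎

**Theorem 4.8.** *Suppose that Assumptions 1 and 2 hold. Almost surely, Algorithm 1 converges, $N>\theta n$, and*
$$(n-N+1)\min\{n-N+1,\lambda_{\max}\}>c_*n\lambda_{\min},$$
*where $c_*>0$ depends only on the algorithm constants. In particular, more than $c_*n\lambda_{\min}/\lambda_{\max}-1$ samples are unfitted. If $\lambda_{\min}\ge1/(c_*n)$, then $\nabla f(x_\infty)\ne0$ almost surely.*

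**Proof.** The first two assertions follow from Lemmas 4.3 and 4.4. Suppose that the displayed inequality fails with $|S|$ in place of $N$. Since $\lambda_{\min}\le1\le\lambda_{\max}$, we have $n-|S|+1\le c_*n$, and so $|S|\ge2$. By Lemma 4.3, $S$ and all the sets $S\setminus\{j\}$ are traps. Lemma 4.7 excludes $S$. ∎

### 4.2. Convergence Analysis for Gaussian Data

**Assumption 3.** The $a_i$ are independent $\mathcal N(0,I_d)$ vectors. As $n\to\infty$, the algorithm constants stay fixed, $d/n\to\infty$, and $\log d/\log n\to\gamma\in[1,\infty)$.

Assumption 2 and all probabilities concerning the algorithm are now understood conditionally on the $a_i$.

The following heuristic, which the proofs do not use, explains the exponent. Suppose that a fraction $p=\pi(\alpha)$ of the residuals have size about $h$ and the rest are far larger. Above the level $h$, the radius is a multiplicative random walk with tail exponent $\alpha$. Within $n$ iterations it reaches about $hn^{1/\alpha}$. A step of that length perturbs the small residuals by about $hn^{1/\alpha}/\sqrt d$. They can keep shrinking only if $n^{1/\alpha}<\sqrt d$, that is, if $\alpha>2/\gamma$.

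We first collect the required properties of the data. Put
$$\omega=\|G-I\|,\qquad\mu=\max_{i\ne j}|G_{ij}|,\qquad m=\lceil n/\log^2n\rceil,\qquad J=\lceil4/\theta\rceil.$$

**Lemma 4.9.** *Under Assumption 3, the following hold with probability tending to one.*

1. *$d/2\le L_i\le2d$ for all $i$, $\ \omega\le C\sqrt{n/d}$, and $\mu\le C\sqrt{(\log n)/d}$, where $C$ is absolute.*
2. *For every $y\in\mathbb R^n$ with at most $2m$ nonzero entries, at most $n/J^2$ indices satisfy $|(Gy)_i|<\|y\|/(16J^2\sqrt d)$.*

**Proof.** With probability at least $1-2e^{-n/2}$, the singular values of the $n\times d$ data matrix $A$ lie within $2\sqrt n$ of $\sqrt d$ [18]. Hence $\|AA^\top/d-I\|=O(\sqrt{n/d})$, which gives the bounds on $L_i$ and $\omega$. For $i\ne j$, the variable $\langle a_i,u_j\rangle$ is standard normal. A union bound gives the estimate for $\mu$.

For part 2, put $\varepsilon=J^{-2}$. Fix a set $T$ of $2m$ indices and condition on $(a_j)_{j\in T}$. Consider the slabs $\{a:|\langle a,v\rangle|<\varepsilon\|v\|/4\}$ with $v\in\operatorname{span}\{u_j:j\in T\}$. Each has Gaussian measure at most $\varepsilon/4$. Each is determined by two halfspaces in dimension $2m$, so together they cut at most $(n+1)^{4m+2}$ subsets out of any $n$ points.

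By the Vapnik–Chervonenkis inequality [19, Theorem 12.5], the probability that some slab contains more than $\varepsilon n/2$ of the vectors $a_i$, $i\notin T$, is at most
$$8(n+1)^{4m+2}e^{-(n-2m)\varepsilon^2/512}.$$
Since $m\log n=o(n)$, the sum of these bounds over all $T$ tends to zero.

Now let $y$ be supported on $T$, and put $v=\sum_jy_ju_j$. By part 1, $\|v\|\ge\|y\|/2$ and $\|a_i\|\le2\sqrt d$ for large $n$. Thus $|(Gy)_i|<\varepsilon\|y\|/(16\sqrt d)$ places $a_i$ in the slab of $v$. There are at most $\varepsilon n/2+2m\le\varepsilon n$ such indices. ∎

Part 1 implies Assumption 1 for large $n$. The next two lemmas give traps of the optimal size. They use different potentials for $\alpha>1$ and $\alpha\le1$. In both proofs, $\mathcal A$ denotes the set of acceptable indices in $S$.

**Lemma 4.10.** *Let $1<\alpha\le2$ and $\pi(\alpha)<p\le1$. There are positive constants $\varepsilon_0,n_0,C$, depending only on $\alpha$, $p$ and the algorithm constants, with the following property. If $n\ge n_0$, $\ \omega\le\varepsilon_0n^{1/2-1/\alpha}$ and $|S|\ge pn$, then from every state*
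$$\mathbb E\sum_k\Delta_k\le C\Big(\sum_{i\in S}|z_i|+n\Delta\Big).\tag{8}$$
*In particular, $S$ is a trap.*

**Proof.** Choose $\varepsilon>0$ with $p-4\varepsilon>\pi(\alpha)$. Let $H_h(t)$ be the Huber function, equal to $t^2/(2h)$ for $|t|\le h$ and to $|t|-h/2$ otherwise. For a constant $\beta_1\in(0,1]$ chosen below, define
$$W=\min_{h>0}\Big\{\sum_{i\in S}H_h(z_i)+\frac{\varepsilon nh}2+\beta_1Y\Big\},\qquad Y=\Delta+\Delta^\alpha h^{1-\alpha}.$$
Fix a minimizing $h$. Put $y_i=H_h'(z_i)$ for $i\in S$, so that $|y_i|=\min\{1,|z_i|/h\}$, and put $y_i=0$ elsewhere. Optimality in $h$ reads
$$\|y\|^2+2\beta_1(\alpha-1)(\Delta/h)^\alpha=\varepsilon n.\tag{9}$$
We bound $W^+$ by keeping this same $h$.

A draw of $j$ changes each other residual $z_i$ by $-\Delta s_jG_{ij}$. Since $H_h'$ is $1/h$-Lipschitz, the expected effect of these changes is at most
$$\frac\Delta n|s^\top(G-I)y|+\frac{\omega^2\Delta^2}{2h}\le\big(\omega+\omega^2(\Delta/h)^{2-\alpha}\big)Y\le C_1\varepsilon_0Y.\tag{10}$$
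The last inequality uses (9) and $\varepsilon_0\le1$. The constant $C_1$ depends on $\beta_1$ but not on $n$.

If $j\in\mathcal A$, the draw also reduces $H_h(z_j)$ by at least $c_0\Delta|y_j|/4$. This follows from Lemma 4.1(3) and the concavity of $H_h'$ on $[0,\infty)$. We distinguish two cases.

*Case 1: $|\mathcal A|\le4\varepsilon n$.* Apply (2) with the exponents $1$ and $\alpha$. This gives $\mathbb EY^+\le\chi Y$ for a constant $\chi<1$.

*Case 2: $|\mathcal A|>4\varepsilon n$.* Every $j\in\mathcal A$ has $|y_j|\ge\min\{1,\Delta/(2h)\}$, so (9) forces $\Delta<h$. Thus $Y\le2\Delta$. For $n\ge4/\varepsilon$, equation (9) also gives $\|y\|_1\ge\|y\|^2\ge\varepsilon n/2$. Every $i\notin\mathcal A$ has
$$|y_i|\le\frac{\Delta}{\tau h}\le\frac2\tau\min_{j\in\mathcal A}|y_j|.$$
Consequently,
$$\frac{\varepsilon n}2\le\Big(1+\frac1{2\tau\varepsilon}\Big)\sum_{j\in\mathcal A}|y_j|.$$
The expected reduction from the drawn coordinate is therefore at least $cY$, with $c\in(0,1]$ independent of $\beta_1$ and $n$. Since $Y^+\le\nu_2^2Y$, the choice $\beta_1=c/(2\nu_2^2)$ leaves a reduction of at least $cY/2$.

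Finally, choose $\varepsilon_0$ so that (10) is at most half the reduction in either case. Then $\mathbb EW^+\le W-c'\Delta$ for a constant $c'>0$. Summing this inequality, and bounding the initial value of $W$ by taking $h=\Delta$, proves (8). Markov's inequality gives the trap property. ∎

**Lemma 4.11.** *Let $0<\alpha\le1$ and $\pi(\alpha)<p\le1$. There is $\varepsilon_0>0$, depending only on $\alpha$, $p$ and the algorithm constants, such that if $n\ge2$ and $\mu^\alpha\le\varepsilon_0/(n\log n)$, then every $S$ with $|S|\ge pn$ is a trap.*

**Proof.** Choose $\varepsilon\in(0,p)$ with $\chi:=\chi_\alpha(p-\varepsilon)<1$. Let $\ell=\lceil\log_2n\rceil$. For $\beta_1\in(0,1]$ chosen below, define
$$M=\Big(\sum_{i\in S}|t_iz_i|^\ell\Big)^{1/\ell},\qquad W=M^\alpha+\beta_1\max\Big\{\Delta,\frac M{4\nu_1}\Big\}^\alpha,\qquad Y=\Delta\max\{\Delta,M\}^{\alpha-1}.$$

Let $M^\circ$ be the value of $M$ after only the drawn coordinate has been updated. Then $M-2\Delta\le M^\circ\le M$ and $M^+\le M^\circ+4\mu\Delta$. It follows that
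$$(M^+)^\alpha-(M^\circ)^\alpha\le8\mu^\alpha Y.$$
For $\Delta\ge M/4$, this uses subadditivity of $t^\alpha$. For $\Delta<M/4$, it uses concavity and $M^\circ\ge M/2$. The other coordinates thus add at most $16\mu^\alpha Y$ to $W$. We estimate the remaining change in two cases.

*Case 1: $|\mathcal A|\le\varepsilon n$ and $\Delta\ge M/4$.* Both before and after the update, the maximum in $W$ is attained by the radius. By (2), the expected reduction is at least $\beta_1(1-\chi)\Delta^\alpha\ge\beta_1(1-\chi)Y$.

*Case 2: $|\mathcal A|>\varepsilon n$ or $\Delta<M/4$.* For $i\in S$, we have $|t_iz_i|>\Delta$ exactly when $i\in\mathcal A$. Under either condition, the shares $w_i=|t_iz_i|^\ell/M^\ell$ therefore satisfy $\sum_{i\in\mathcal A}w_i\ge\varepsilon/2$. For the second condition, use $n\Delta^\ell\le(2\Delta)^\ell\le M^\ell/2$. In particular, $\Delta<M$ and $Y=\Delta M^{\alpha-1}$.

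For a draw $i\in\mathcal A$, Lemma 4.1(3) and $|z_i|\le M/\tau$ give
$$(M^\circ)^\ell\le M^\ell\Big(1-\frac{w_ic_0\tau\Delta}{2M}\Big).$$
The expected reduction of $M^\alpha$ is thus at least $cY/(n\ell)$, where $c=\alpha\varepsilon c_0\tau/4$. The second term of $W$ can increase only if $\Delta^+>M/(4\nu_1)$. It then increases by at most $\beta_1(\Delta^+)^\alpha\le4\nu_1\nu_2\beta_1Y$. With $\beta_1=c/(8\nu_1\nu_2n\ell)$, the net expected reduction is at least $\beta_1Y$.

For small $\varepsilon_0$ we have $16\mu^\alpha\le\beta_1(1-\chi)/2$, and hence
$$\mathbb EW^+\le W-\tfrac12\beta_1(1-\chi)Y.$$
Apply the maximal inequality for nonnegative supermartingales and Markov's inequality. With probability at least $1/2$, both $\sup_kW_k\le4W_0$ and $\sum_kY_k\le8W_0/(\beta_1(1-\chi))$. Since
$$\Delta_k\le Y_k(W_k/\beta_1)^{(1-\alpha)/\alpha}\qquad\text{and}\qquad W_0\le5(R_S(x_0)+\Delta_0)^\alpha,$$
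the trap property follows. ∎

We turn to the matching lower bound. The difficulty is that later steps might cancel the perturbation caused by a long step. The next lemma rules this out by a counting argument like the Johnson bound in coding theory.

**Lemma 4.12.** *Suppose that Lemma 4.9(2) holds. Let $z\in\mathbb R^n$, $\varrho>0$ and $h=\varrho/(32J^2\sqrt d)$. There is a set $U$ of at most $Jm$ indices with the following property. If $y$ has at most $m$ nonzero entries and $|y_j|\ge\varrho$ for some $j\notin U$, then fewer than $\theta n/2$ entries of $z-Gy$ have absolute value below $h$.*

**Proof.** Let $I(y)=\{i:|(z-Gy)_i|<h\}$. Call $y$ *bad* if it has at most $m$ nonzero entries and $|I(y)|\ge\theta n/2$. If two bad vectors $y,y'$ are at distance at least $\varrho$, then Lemma 4.9(2), applied to $y-y'$, gives $|I(y)\cap I(y')|\le n/J^2$.

A family of $J$ bad vectors at mutual distances at least $\varrho$ would give
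$$n\ge J\frac{\theta n}2-\binom J2\frac n{J^2}>n.$$
A maximal such family thus has fewer than $J$ members. Let $U$ be the union of their supports. Every bad vector is at distance less than $\varrho$ from a member, so its entries outside $U$ are smaller than $\varrho$ in absolute value. ∎

**Lemma 4.13.** *Suppose that Assumption 3 holds, and fix $0<\alpha<2/\gamma$. For all large $n$, on the event of Lemma 4.9, we have $N>\pi(\alpha)n$ almost surely from every state.*

**Proof.** Fix $S$ with $|S|\le\pi(\alpha)n$. Put $B=[n]\setminus S$ and $q=1-\pi(\alpha)$, so that $|B|\ge qn$. Choose $\delta>0$ with
$$\alpha(\gamma/2+3\delta)<1.\tag{11}$$

Call a state *regular* if
$$(m+1/\tau)\nu_2^m\Delta\le\min\Big\{\bar\Delta,\ \min_{j\in B}|z_j|\Big\}.$$
During the $m$ iterations after a regular state, the cap $\bar\Delta$ has no effect, and every draw in $B$ is accepted and expands the radius. We claim that there is a constant $\Gamma$ such that, from any regular state,
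$$\mathbb P\Big(\min_{k\le m}\Delta_k>n^{-\Gamma}\Delta_0,\ \ \max_{k\le m}\Delta_k\ge n^\delta\Delta_0\Big)=1-o(1).\tag{12}$$
All estimates below are uniform in $S$, the regular state and the data.

*Step 1: most residuals stay above a floor.* Apply Lemma 4.12 with $z=z(0)$ and $\varrho=n^{-\delta}\Delta_0$ to obtain $h$ and $U$. Let $k_0=\lfloor\delta\log n/\log\nu_1\rfloor$. Then $\Delta_k\ge\varrho$ for $k\le k_0$.

Let $E$ be the event that some index of $B\setminus U$ is drawn before time $k_0$, and that the first such index $j$ is not drawn again before time $m$. Since $|U|=o(n)$, $k_0\to\infty$ and $m/n\to0$, we have $\mathbb P(E)=1-o(1)$.

For $k\le m$, write $z(k)=z(0)-Gy(k)$, where $y_i(k)$ is the sum of the signed step lengths taken for index $i$. The vector $y(k)$ has at most $m$ nonzero entries. On $E$, we have $|y_j(k)|\ge\varrho$ for $k_0\le k\le m$. At all these times,
$$\#\{i:|z_i(k)|<h\}<\theta n/2.\tag{13}$$

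*Step 2: the radius rarely falls far below the floor.* Since $\theta/2<\theta$, there is a small constant $\alpha'>0$ with
$$\chi':=\tfrac\theta2\nu_1^{\alpha'}+\big(1-\tfrac\theta2\big)\nu_2^{-\alpha'}<1.$$
Let $X_k=(\tau h/\Delta_k)^{\alpha'}$ if (13) holds at all times $k_0,\dots,k-1$, and let $X_k=0$ otherwise. When (13) holds and $\Delta_k\le\tau h$, at least $(1-\theta/2)n$ indices expand the radius. When $\Delta_k>\tau h$, we have $X_{k+1}\le\nu_1^{\alpha'}$. Therefore
$$\mathbb EX_{k+1}\le\chi'\,\mathbb EX_k+\nu_1^{\alpha'},\qquad X_{k_0}\le1.$$
Markov's inequality yields
$$\mathbb P\big(E\cap\{\Delta_k\le\tau h/t\}\big)\le Ct^{-\alpha'}\qquad(k_0\le k\le m).\tag{14}$$
Take $t=n^{2/\alpha'}$ and sum over $k$. This proves the bound on the minimum in (12), with $\Gamma=\delta+\gamma/2+2/\alpha'+1$.

*Step 3: the radius makes a high excursion.* Put
$$\Lambda=\frac{n^{2\delta}\Delta_0}{\tau h}=n^{\gamma/2+3\delta+o(1)},\qquad\tilde q=q\nu_2^\alpha,\qquad g=\tilde q\log\nu_2-(1-\tilde q)\log\nu_1.$$
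The definition of $\pi$ gives $1-\tilde q=(1-q)\nu_1^{-\alpha}$. Hence the Bernoulli relative entropy satisfies $\mathrm{KL}(\tilde q\,\|\,q)=\alpha g>0$.

Divide the iterations between $k_0$ and $m$ into blocks of length $k_1=\lceil(\log\Lambda)/g\rceil$. There are $K=n^{1-o(1)}$ complete blocks. If at least $\tilde qk_1$ draws of a block lie in $B$, the block multiplies the radius by at least $e^{gk_1}\ge\Lambda$. By Stirling's formula, this has conditional probability at least
$$P_*=e^{-(1+o(1))k_1\alpha g}=\Lambda^{-\alpha+o(1)},$$
whatever the past.

By (14) with $t=n^\delta$ and Markov's inequality, with probability $1-o(1)$ at least $K/2$ blocks begin with radius at least $\tau hn^{-\delta}$. The probability that this happens and none of these blocks multiplies the radius by at least $\Lambda$ is at most $(1-P_*)^{K/2}$. By (11), this tends to zero. Since $\Lambda\tau hn^{-\delta}=n^\delta\Delta_0$, claim (12) follows.

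*Step 4: the radius cannot tend to zero.* Divide the whole run into stages. A stage that starts with radius $\Delta$ ends when the radius leaves $(n^{-\Gamma}\Delta,n^\delta\Delta)$, or after $m$ iterations, whichever comes first. The change in the logarithm of the radius over a stage lies in
$$[-\Gamma\log n-\log\nu_1,\ \delta\log n+\log\nu_2].$$
By (12), for large $n$ its conditional mean is at least $1$ whenever the stage starts at a regular state.

On $\{S_\infty=S\}$, all late states are regular. The strong law for bounded martingale differences then gives $\log\Delta\to+\infty$ along the stages, almost surely on this event. Since $\Delta_k\to0$, the event is null. ∎

We can now state the main result.

**Theorem 4.14.** *Suppose that Assumption 3 holds, and let $\varepsilon>0$. With probability tending to one over $a_1,\dots,a_n$, the following is true. For all labels, initializations and radii satisfying Assumption 2, Algorithm 1 converges almost surely to a point that interpolates $N$ samples, where*
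$$\left|\frac Nn-\frac{\nu_2^{2/\gamma}-1}{\nu_2^{2/\gamma}-\nu_1^{-2/\gamma}}\right|\le\varepsilon.$$

**Proof.** Work on the event of Lemma 4.9. The lower bound on $N$ follows from Lemma 4.13 and the continuity of $\pi$.

For the upper bound, fix $p<1$ with $\pi(2/\gamma)<p<\pi(2/\gamma)+\varepsilon/2$. We check that, for large $n$, every set of at least $pn$ indices is a trap.

- If $\gamma=1$, apply Lemma 4.10 with $\alpha=2$, using $\omega\to0$.
- If $1<\gamma\le2$, choose $\alpha\in(2/\gamma,2]$ with $\pi(\alpha)<p$. Then $\omega\le n^{(1-\gamma)/2+o(1)}=o(n^{1/2-1/\alpha})$, so Lemma 4.10 applies.
- If $\gamma>2$, choose $\alpha\in(2/\gamma,1]$ with $\pi(\alpha)<p$. Then $\mu^\alpha\le n^{-\alpha\gamma/2+o(1)}=o(1/(n\log n))$, so Lemma 4.11 applies.

Lemma 4.7 now excludes every $S$ with $|S|\ge pn+1$. ∎

Finally, the residuals that remain carry a constant share of the loss.

**Corollary 4.15.** *Suppose that Assumption 3 holds, that $\Delta_0$ is fixed, and that $x_0-x^*\sim\mathcal N(0,I_d)$ given the data. There is $c>0$, depending only on $\Delta_0$ and the algorithm constants, such that with probability tending to one over the data,*
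$$\mathbb Ef(x_\infty)\ge c\,\mathbb Ef(x_0).$$

**Proof.** Write $x_\infty=x_0-\sum_iy_iu_i$. Each index is drawn with probability $1/n$. Hence (8), with $S=[n]$ and $\alpha=2$, gives
$$\mathbb E\big[|y_i|\,\big|\,x_0\big]\le C\big(\|z(0)\|_1/n+\Delta_0\big).$$
Since $z(0)\sim\mathcal N(0,G)$ and $\operatorname{tr}G^2=O(n)$, we have $\|z(0)\|_1\le2n$ with probability $1-o(1)$. Each $|z_i(0)|$ exceeds $C(2+\Delta_0)+1$ with a fixed positive probability. Therefore $\mathbb E\|z(0)-y\|_1\ge cn$.

The quantity $R_{[n]}$ never increases, so $y^\top Gy\le4R_{[n]}(x_0)^2$. The right side has mean $4n$. Thus $\mathbb E\|(G-I)y\|=o(\sqrt n)$, and
$$\mathbb E\|z(x_\infty)\|=\mathbb E\|z(0)-Gy\|\ge(c-o(1))\sqrt n.$$
The claim follows from Jensen's inequality, $\mathbb E\|z(0)\|^2=n$ and $d/2\le L_i\le2d$. ∎

## 5. Examples

### 5.1. The Fitted Fraction

The table evaluates the limit in Theorem 4.14. Its first row uses the factors chosen for the image classification experiment in [3]. These are asymptotic values of the formula; no simulations are reported.

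| $(\nu_1,\nu_2)$ | $\gamma=1$ | $\gamma=2$ | $\gamma=4$ | $\gamma\to\infty$ |
|---|---|---|---|---|
| $(2,5)$ | 0.970 | 0.889 | 0.808 | 0.699 |
| $(2,2)$ | 0.800 | 0.667 | 0.586 | 0.500 |

No fixed pair of factors fits all the data. Factors that depend on $n$ can do so: if $\nu_2\ge\nu_1^{\,n-1}$, then $\theta\ge1-1/n$, and Lemma 4.4 gives $N=n$.

### 5.2. A Counterexample under Strong Growth

Take $f_i(x)=x_i^2$ on $\mathbb R^n$ with $n\ge1/c_*$. Here $L_i=2$, the smoothness constant of $f$ is $L_f=2/n$, and the SGC holds with $\rho=n$. By Theorem 4.8, $x_\infty\ne0$ almost surely for almost every $x_0$. Since $\|x_k\|$ never increases,
$$\inf_k\mathbb E\|\nabla f(x_k)\|^2>0.$$

The conclusion of [3, Theorem 4.7] therefore fails. The example meets the restrictions imposed in the proof of that theorem: $(1-c_0)/(L_i-c_0)<1/(\rho L_f)$, and all accepted steps satisfy
$$\frac{\|p_k\|}{\|g_k\|}<\frac{2(1-c_0)}{2-c_0}<\frac2{\rho L_f}.$$
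That proof also uses $2(1-c_0)/(L_i-c_0)$ as a lower bound on this ratio, citing [3, Lemma 4.1]. For quadratic losses, the acceptance test makes it a strict upper bound.

## 6. Conclusion

We determined how much of an over-parameterized Gaussian least-squares problem the single-sample stochastic trust-region method fits. With $d=n^{\gamma+o(1)}\gg n$ parameters, the fitted fraction tends to $\pi(2/\gamma)$, so increasing $\gamma$ reduces it. Almost sure failure to interpolate extends to all data satisfying Assumption 1 whose normalized Gram matrix has smallest eigenvalue at least $C/n$.

The results concern squared loss, linear models and one sample per iteration, and the constants have not been optimized. The exact fraction when $d/n$ stays bounded remains open, as do the extensions to mini-batches and nonlinear models.
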